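# When the Learner Doesn't Play Dice: The Memory Cost of Dependent Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the memory states that a bandit learner with a free clock needs when rewards are history-dependent with known mixing constant $\tau$. For a fixed finite set of arms, $\tau\ge8$, small $\varepsilon$ and horizons at least polynomial in $\tau/\varepsilon$, a deterministic learner needs $\Theta(\tau\varepsilon^{-1/2})$ states to reach average regret $\varepsilon$ with binary rewards. With rewards in $[0,1]$ it needs $\Theta(\tau\varepsilon^{-3/2})$. Private coins or i.i.d. rewards reduce this to $O(\log(1/\varepsilon))$. On $[0,1]^D$, for fixed $D,\tau\ge1$, rewards in $[0,1]$ and payoffs that fall linearly from their maximum, a deterministic learner needs $(D/2+1)\log_2n+O(\log\log n)$ bits for regret $O(\sqrt{n\log n})$, and this many suffice.

## 1 Introduction

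We study how much memory online optimization with bandit feedback requires when rewards may depend on the whole past. At step $t$ the learner pulls an arm $X_t\in\mathcal X$ and receives $Y_t\in[0,1]$. Each arm $x$ has a long-run average reward $f(x)$. With $f^*=\sup_xf(x)$, the regret is

$$\mathcal R_n=nf^*-\sum_{t=1}^nY_t .$$

The *High Confidence Tree* algorithm, HCT (Anonymous; Azar et al., 2014), attains the i.i.d. regret rate in this setting. Its only statistical requirement is that the expected total reward of a run on one arm stays within $\tau$ of its long-run value. Its authors also stress its small memory. When the near-optimality dimension is zero, it has regret $O(\sqrt{n\log n})$ and stores $O(\log n)$ tree nodes. Once an arm has been fixed in each cell of the tree, HCT is deterministic.

We ask how far the memory of such a learner can be reduced. It turns out that dependence, which leaves the regret rate unchanged, can increase the memory requirement exponentially. The table gives numbers of states for learners that have a free clock and know $n$ and $\tau$.

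| Problem and target regret | Deterministic learner, dependent rewards | Private coins, or i.i.d. rewards |
|---|---|---|
| finitely many arms, rewards in $\{0,1\}$, $\varepsilon n$ | $\Theta(\tau\varepsilon^{-1/2})$ | $O(\log(1/\varepsilon))$ |
| finitely many arms, rewards in $[0,1]$, $\varepsilon n$ | $\Theta(\tau\varepsilon^{-3/2})$ | $O(\log(1/\varepsilon))$ |
| $\mathcal X=[0,1]^D$, rewards in $[0,1]$, $O(\sqrt{n\log n})$ | $\widetilde\Theta(n^{D/2+1})$ | $O(n^{D/2+1/2})$ |

The first two rows assume a fixed number of arms, $\tau\ge8$ and $\varepsilon\le1/300$. Their lower bounds hold at every horizon, and their upper bounds hold for $n\ge(\tau/\varepsilon)^C$. The last row is for fixed $D,\tau\ge1$ under Assumption 2 below.

For example, take two arms, binary rewards and $\tau=8$. Every deterministic learner with $o(\log n)$ bits has worst-case regret $n^{1-o(1)}$. With coins or with i.i.d. rewards, $O(\log\log n)$ bits give regret $n^{1-\Omega(1)}$.

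Most earlier work on small-memory learning assumes independence. Cover (1968) showed that a clock and a constant memory give vanishing average regret for two Bernoulli arms. Liau et al. (2018) treat finitely many arms with $O(1)$ words. Zhu and Huang (2025) treat Lipschitz bandits with $O(\log n)$ bits, and Lyu and Huang (2026) trade memory against batches. Brody and Verbin (2010) and Braverman et al. (2021) study the number of states needed to detect the bias of an i.i.d. coin. For adversarial bandits, Brukhim et al. (2026) obtain sublinear regret with a randomized learner and polylogarithmically many bits.

The closest lower bounds concern deterministic approximate counting (Ajtai et al., 2022; Wang, 2025). They use worst-case streams, which the mixing assumption permits only over stretches of length about $\tau$. We use Wang's argument at that scale. The idea of defeating a deterministic procedure with a slightly dependent source goes back to Santha and Vazirani (1986).

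Our main new tool is a forging lemma. Against a small machine, an environment can change the mean of a block of rewards, respect the mixing assumption, and leave the law of the machine's final state *exactly* unchanged. If this were impossible, linear programming duality would give a function of the state that tracks the running sum. Such a function diffuses and must take too many values.

## 2 Background

This section states the assumptions and the memory model.

### 2.1 Statistical Assumption

Let $\mathcal H_t=(X_1,Y_1,\dots,X_t,Y_t)$. An environment specifies the law of $Y_t$ given $\mathcal H_{t-1}$ and $X_t$. It is *i.i.d.* if this law depends only on $X_t$. We use the mixing assumption of HCT, normalized as in Azar et al. (2014).

**Assumption 1 (Mixing).** *For every history $\mathcal H_t$, every arm $x$ and every $j\ge1$, if $x$ is pulled at steps $t+1,\dots,t+j$, then*

$$\Big|\,\mathbb E\Big[\sum_{i=1}^j\big(Y_{t+i}-f(x)\big)\,\Big|\,\mathcal H_t\Big]\Big|\le\tau .$$

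### 2.2 Geometrical Assumption

Finite arm sets need no geometry. On $\mathcal X=[0,1]^D$ we use the supremum norm and the following class, which has near-optimality dimension zero.

**Assumption 2 (Benign payoff).** *There is an $x^*$ such that $\frac14\|x-x^*\|\le f^*-f(x)\le\|x-x^*\|$ for all $x$.*

The functions in our lower bound are also 1-Lipschitz, so they satisfy the smoothness requirement of HCT.

### 2.3 Memory Model

A *deterministic learner with $S$ states* consists of an initial state $s_0\in\{1,\dots,S\}$ and measurable maps $\pi_t,\Gamma_t$ with

$$X_t=\pi_t(s_{t-1}),\qquad s_t=\Gamma_t(s_{t-1},Y_t)\in\{1,\dots,S\}.$$

It uses $\log_2S$ bits. The maps may depend arbitrarily on $t$, $n$ and $\tau$, so the clock and all computation are free. In a *randomized* learner, $\Gamma_t$ also receives a fresh independent random variable that the environment does not see.

## 3 Algorithms

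We first describe the learners that match our lower bounds.

**Finitely many arms.** Put $\eta=1/\lceil10/\varepsilon\rceil$, $p^*=(\sqrt5-1)/2$ and $\widetilde Y=\eta\lfloor Y/\eta\rfloor$. A *trial* compares an arm $x$ with a threshold $\theta\in[0,1]$. It occupies a slot of $\ell$ consecutive pulls of $x$ and returns a bit. There are two kinds.

- *Counting trial (deterministic).* Let $\Lambda=63\tau/\sqrt\eta$ and $\ell=\lceil2\Lambda^2/\eta\rceil$. Track $Z_j=\sum_{i\le j}(\widetilde Y_i-\theta)$ until it leaves $(-p^*\Lambda,(1-p^*)\Lambda)$ or the slot ends. Return 1 exactly when it leaves at the top.
- *Sampling trial (randomized).* Let $\ell=\lceil2\tau/\eta\rceil$. Read the reward at one uniformly random position of the slot, and return 1 with probability $p^*+(\widetilde Y-\theta)/4$.

A *test* occupies $4^h$ slots. It feeds their trials to the formula of Valiant (1984): a complete binary tree of depth $2h$ whose levels alternate between AND and OR, with AND next to the leaves. The depth is chosen in Section 4.4.

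> **Algorithm 1** (Threshold scan)
>
> **for** $\theta=1,1-\eta,\dots,0$, and for each arm $x$ in turn:
> run the test of $(x,\theta)$, and if it returns 1, play $x$ for all remaining steps.
>
> If no test returns 1, play the first arm for all remaining steps.

**The cube.** Let $H\ge0$ be the least integer with $2^{-H}\le\sqrt{(\log n)/n}$. Put $K_D=33^D$, $\rho_h=2^{-h-4}$ and $\alpha_h=\rho_h/(4K_D)$. Let $N_h$ be the least multiple of $1/\alpha_h$ that is at least $36\tau^2\alpha_h^{-2}\log n$, and let $m_h=\lceil N_h(2^{1-h}+4\alpha_h)/\alpha_h\rceil$.

> **Algorithm 2** (Zooming with one modular register, stopped at time $n$)
>
> Set $z_0=0$. **for** $h=0,\dots,H-1$:
>
> 1. The candidates are the points of $\rho_h\mathbb Z^D\cap[0,1]^D$ within distance $2^{-h}$ of $z_h$, padded with repeats to a list of length $K_D$. The first is the champion.
> 2. For each other candidate, reset a register, pull the champion $N_h$ times, and then pull the candidate $N_h$ times. Add $\lfloor Y/\alpha_h\rfloor$ to the register during the first run and subtract it during the second, modulo $2m_h+1$. The candidate becomes champion if the final residue, read in $[-m_h,m_h]$, is negative.
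> 3. Let $z_{h+1}$ be the last champion.
>
> Play $z_H$ for all remaining steps.

### 3.1 Main Results

**Theorem 1.** *Let $\mathcal X$ have $K\ge2$ arms, and let $\tau\ge8$ and $0<\varepsilon\le1/300$. Consider the environments satisfying Assumption 1 with rewards in $\{0,1\}$, in which case put $\kappa=1/2$, or with rewards in $[0,1]$, in which case put $\kappa=3/2$. Call a learner good if $\mathbb E\mathcal R_n\le\varepsilon n$ in all of them. There are an absolute constant $c>0$ and a constant $C=C(K)$ such that:*

*(a) For every $n\ge1$, every good deterministic learner has at least $c\tau\varepsilon^{-\kappa}$ states.*

*(b) For $n\ge(\tau/\varepsilon)^C$, there is a good deterministic learner with at most $C\tau\varepsilon^{-\kappa}$ states.*

*(c) For $n\ge(\tau/\varepsilon)^C$, there is a good randomized learner with at most $C\log(1/\varepsilon)$ states. This number also suffices for a deterministic learner if only i.i.d. environments are considered.*

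**Theorem 2.** *Let $\mathcal X=[0,1]^D$ with $D\ge1$, and let $\tau\ge1$ and $n\ge2$. Consider the environments with rewards in $[0,1]$ that satisfy Assumptions 1 and 2. There are an absolute constant $c>0$ and a constant $C=C(D,\tau)$ such that:*

*(a) Every deterministic learner with $S$ states has $\mathbb E\mathcal R_n\ge c\,n\,(nS)^{-1/(D+4)}$ in one of these environments.*

*(b) Algorithm 2 has at most $Cn^{D/2+1}$ states and has $\mathbb E\mathcal R_n\le C\sqrt{n\log n}$ in all of them.*

*(c) The regret in (b) is attainable with $Cn^{(D+1)/2}$ states by a randomized learner, and by a deterministic learner if only i.i.d. environments are considered.*

By Theorem 2(a), regret $O(\sqrt{n\log n})$ forces $S=\Omega\big(n^{D/2+1}/(\log n)^{D/2+2}\big)$. Hence the least memory with which a deterministic learner keeps the guarantee of HCT on this class is

$$(D/2+1)\log_2n+O(\log\log n)\ \text{ bits}.$$

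## 4 Proofs

A *node* is a pair (time, state), and a *layer* is the set of nodes at one time. A deterministic learner is then a layered program in which each reward leads from a node to a node of the next layer. We write $u\omega$ for the node reached from $u$ on reading the string $\omega$.

### 4.1 Two Counting Lemmas

The first lemma is a discrete local-time estimate. It says that a moving martingale cannot often be confined to few bins, even when the bins change with time.

**Lemma 1.** *Let $V_0,\dots,V_L$ be a martingale on a finite probability space, with filtration $(\mathcal F_i)$ and $V_0$ constant, and let $\sigma>0$. For $i<L$, let $E_i\in\mathcal F_i$ be an event on which $\mathbb E[|V_{i+1}-V_i|\mid\mathcal F_i]\ge\sigma$ and on which $\lfloor V_i/\sigma\rfloor$ takes at most $J_i$ values. Then*

$$\Big(\sum_{i<L}\mathbb P(E_i)\Big)^2\le26\,\frac{\mathbb E|V_L-V_0|}{\sigma}\sum_{i<L}J_i .$$

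*Proof.* Rescale so that $\sigma=1$, and let $\psi(z)=\sqrt{1+z^2}$. For $|z|\le1$ we have $1+(z+w)^2\le3(1+w^2)$, so $\psi''(z+w)\ge3^{-3/2}\psi''(w)$. Integrate twice in $w$ and apply Jensen's inequality. For a centered variable $U$ with $\mathbb E|U|\ge1$ this gives

$$\mathbb E\psi(z+U)-\psi(z)\ge3^{-3/2}\big(\mathbb E\psi(U)-1\big)\ge3^{-3/2}(\sqrt2-1)\ge\tfrac1{13}.$$

Take an independent copy $(V',E')$ of the process and put $Z=V-V'$. Then $\psi(Z_i)$ is a submartingale. With probability at least $\mathbb P(E_i)^2/J_i$, both $E_i$ and $E_i'$ occur and $\lfloor V_i\rfloor=\lfloor V_i'\rfloor$. On that event $|Z_i|\le1$, and by Jensen's inequality the next increment of $Z$ has conditional absolute mean at least 1. Omitting terms with $J_i=0$, we obtain

$$\sum_i\frac{\mathbb P(E_i)^2}{J_i}\le13\big(\mathbb E\psi(Z_L)-1\big)\le13\,\mathbb E|Z_L|\le26\,\mathbb E|V_L-V_0| .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

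The second lemma adapts the potential argument of Wang (2025) to sums of symbols from a larger alphabet.

**Lemma 2.** *Let a program read $k\ge2$ symbols from $\{0,\dots,q\}$, $q\ge1$, starting at one node. Suppose that any two strings ending at the same node have sums that differ by less than $k/8$. Then at least $qk^2/8$ nodes in layers $0,\dots,k-1$ are reachable.*

*Proof.* Let $w_t$ be the number of reachable nodes in layer $t$. For such a node $u$, let $\underline z_u$ and $\overline z_u$ be the least and greatest sums of strings reaching it. For integers $0\le z\le tq$ define

$$\phi_t(z)=\max\{\overline z_u: u\text{ reachable in layer }t,\ \underline z_u\le z\}-z .$$

Every such $z$ is the sum of some string, so $\phi_t\ge0$. By hypothesis $\phi_k<k/8$.

Appending the symbol 0 shows that $\phi_{t+1}(z)\ge\phi_t(z)$. If $z$ is not one of the numbers $\underline z_u$, the maximizing node has $\underline z_u\le z-1$. Appending the symbol 1 then shows that $\phi_{t+1}(z)\ge\phi_t(z)+1$.

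Thus $\sum_z\phi_t(z)$ increases by at least $tq+1-w_t$ at step $t$, and

$$\sum_{t<k}w_t\ge k+\frac{qk(k-1)}2-\frac{(kq+1)k}8\ge\frac{qk^2}8 .\qquad∎$$

### 4.2 The Forging Lemma

Let $G=\{0,1/q,\dots,1\}$. View a string in $G^{kL}$ as $L$ *words* $\omega_1,\dots,\omega_L$ of length $k$. Let $\xi(\omega)\in[-\frac12,\frac12]$ be the average of the symbols of $\omega$ minus $\frac12$. Put $\xi_i=\xi(\omega_i)$ and $\Xi=\sum_i\xi_i$. A law $Q$ on $G^{kL}$ is *tame* if, almost surely,

$$\big|\mathbb E_Q[\xi_{i+1}+\dots+\xi_j\mid\omega_1,\dots,\omega_i]\big|\le\tfrac12\qquad(0\le i<j\le L).$$

Multiplying by the probability of the prefix makes these constraints linear in $Q$. The tame laws therefore form a polytope.

**Lemma 3 (Forging).** *Let $k\ge2$ and $L\ge q\ge1$. Let a program read $kL$ symbols of $G$ from one starting node, with at most $S\le kq\sqrt L/25000$ nodes per layer. Then there are tame laws $Q_a$, $|a|\le1/288$, such that $\mathbb E_{Q_a}\Xi=a$ and the law of the final node under $Q_a$ does not depend on $a$.*

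*Proof.* Let $u_i$ be the node after $i$ words. Let $\gamma$ be the maximum of $\mathbb E_Q\Xi-\mathbb E_{Q'}\Xi$ over pairs of tame laws that give $u_L$ the same law. This linear program is feasible and bounded. Its multipliers for the equality constraints define a function $v$ on the final layer such that

$$\mathbb E_Q[\Xi-v(u_L)]-\mathbb E_{Q'}[\Xi-v(u_L)]\le\gamma\qquad\text{for all tame }Q,Q'. \tag{1}$$

We will show that $\gamma\ge1/72$.

*A reference law.* Call a node $u$ at the start of a word *coarse* if there are words $\omega^\pm$ with $u\omega^+=u\omega^-$ and $\xi(\omega^+)-\xi(\omega^-)\ge1/(8q)$. Otherwise call it *fine*. Define a law $P$ by drawing each word according to the current node:

- At a fine node, draw the all-0 or the all-1 word with equal probabilities.
- At a coarse node, draw each of $\omega^\pm$ with probability $1/4$. Split the remaining probability between the all-0 and all-1 words so that $\xi$ has mean zero.

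Under $P$ the nodes $u_i$ form a Markov chain and the $\xi_i$ are martingale differences. In particular $P$ is tame.

*Step 1: coarse nodes are rare.* At each coarse node, move probability from $\omega^-$ to $\omega^+$ until $\xi$ has mean $1/(32L)$. This is possible because $L\ge q$. The new law is tame and gives the chain $(u_i)$ the same law as $P$ does. By the definition of $\gamma$,

$$\sum_{i<L}P(u_i\text{ is coarse})\le32\gamma L. \tag{2}$$

*Step 2: $v$ tracks the sum.* Extend $v$ to every node at a word boundary by letting $v(u)$ be the expected value of $v(u_L)$ when the reference chain starts at $u$. Put

$$r(u,\omega)=\xi(\omega)-v(u\omega)+v(u).$$

Then $\Xi-v(u_L)=-v(u_0)+\sum_ir(u_{i-1},\omega_i)$. At every node, $r$ has mean zero under the reference rule. Call $u$ *bad* if $|r(u,\omega)|>1/4$ for some $\omega\in G^k$.

We now intervene once, as in martingale attacks on coin flipping (Cleve and Impagliazzo, 1993). Let $Q$ follow the reference rule, except that at the first node offering a word with $r>1/4$ it plays such a word. Define $Q'$ in the same way with $r<-1/4$. Along any path at most one word has a nonzero conditional mean of $\xi$, so both laws are tame. Inequality (1) gives

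$$P(\text{some }u_i\text{ is bad})\le4\gamma. \tag{3}$$

*Step 3: tracking needs many nodes.* Let $V_i$ be the $P$-martingale $v(u_i)$, stopped at the first bad node. At a node $u$ that is not bad,

$$|v(u\omega)-v(u)|\le3/4\qquad\text{for every word }\omega. \tag{4}$$

Hence $\mathbb E_P|V_L-V_0|\le\sqrt L$.

Let $E_i$ be the event that $u_i$ is fine and none of $u_0,\dots,u_i$ is bad. By (2) and (3), $\sum_{i<L}P(E_i)\ge(1-36\gamma)L$. On $E_i$ we have $|\xi_{i+1}|=1/2$, so $|V_{i+1}-V_i|\ge1/4$.

Let $J_i$ be the number of values of $\lfloor4V_i\rfloor$ on $E_i$. Choose one node for each value, and keep those whose values lie in a most frequent residue class modulo 7. This leaves at least $J_i/7$ fine nodes, none bad, whose $v$-values differ pairwise by more than $3/2$.

No two of these nodes can reach a common node during the next word. If they did, a common suffix would take both to the same node at the end of the word, contradicting (4). By Lemma 2, applied after multiplying the symbols by $q$, each of them reaches at least $qk^2/8$ of the at most $kS$ nodes in the relevant $k$ layers. Therefore $J_i\le56S/(qk)$.

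Suppose that $\gamma<1/72$. Lemma 1 with $\sigma=1/4$ then gives the contradiction

$$\frac{L^2}4\le26\cdot4\sqrt L\cdot\frac{56SL}{qk}\le\frac{5824}{25000}L^2 .$$

*Step 4: centering.* Take tame laws $Q^\pm$ with the same final-node law and $\mathbb E_{Q^\pm}\Xi=a_0\pm\gamma/2$. Tameness gives $|a_0|\le1/2$. There is a tame law $Q^0$ with $\mathbb E_{Q^0}\Xi=-a_0$: draw the first word from the two constant words with suitable probabilities, then follow the reference rule.

The laws $\frac12Q^0+\frac\lambda2Q^++\frac{1-\lambda}2Q^-$, $\lambda\in[0,1]$, are tame and share one final-node law. Their means of $\Xi$ cover $[-\gamma/4,\gamma/4]$. ∎

### 4.3 The Lower Bounds

**Proof of Theorem 1(a).** Put $k=\lfloor\tau/4\rfloor$, $L=\lfloor1/(300\varepsilon)\rfloor$ and $\varepsilon'=1/(288L)>\varepsilon$. Take $q=1$ for binary rewards and $q=L$ for rewards in $[0,1]$. In both cases $kq\sqrt L$ has order $\tau\varepsilon^{-\kappa}$. It suffices to show that a deterministic learner with $S\le kq\sqrt L/25000$ states is not good.

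*The environment.* Let $f:\mathcal X\to[\frac12-\varepsilon',\frac12+\varepsilon']$. Split the first $n$ steps into blocks of length $kL$ and a shorter remainder.

At the start of a block, the environment computes the learner's state from the past rewards. It applies Lemma 3 to the program that starts at this node. If the first arm pulled in the block is $x$, it generates the block's rewards sequentially from $Q_a$ with $a=L(f(x)-\frac12)$. It ignores the other arms pulled in the block.

After a prefix of probability zero, it completes the block with fair bits. It also uses fair bits in the remainder. After time $n$ it gives Bernoulli rewards with mean $f(X_t)$.

*Assumption 1 holds.* Consider a run on an arm $x$ after any history. A complete block within the run has conditional expected reward $kLf(x)$, so it contributes no bias. Neither do the steps after time $n$. At most two other pieces remain, each inside one block or inside the remainder.

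A piece inside a block consists of consecutive whole words and at most two partial words. By tameness and the tower property, the whole words contribute at most $k/2$ in absolute value to the conditional expectation of $\sum(Y_t-\frac12)$. Each partial word contributes at most $k/2$, and fair bits contribute nothing. Replacing $\frac12$ by $f(x)$ adds at most $kL\varepsilon'=k/288$. Each piece thus has bias at most $2k$, and the total is at most $4k\le\tau$.

*The regret.* By Lemma 3 and induction, the law of the state at each block boundary does not depend on $f$. Hence neither does the law of the first arm of each block.

Let $f_1$ equal $\frac12+\varepsilon'$ on one arm and $\frac12-\varepsilon'$ on the others, and let $f_2=1-f_1$. The expected reward of a block is $kL\,\mathbb Ef_i(\text{first arm})$. The expected total rewards in the two environments therefore add up to exactly $n$. Both have $f^*=\frac12+\varepsilon'$, so in one of them $\mathbb E\mathcal R_n\ge\varepsilon'n>\varepsilon n$. ∎

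**Proof of Theorem 2(a).** Let $q\ge1$ be an integer chosen below, and put $\varepsilon=1/(16q)$. Partition $\mathcal X$ into $(4q)^D$ cubes of side $4\varepsilon$. Each node in layers $0,\dots,n-1$ plays one arm. So some cube $B$ is played by at most $W=nS/q^D$ nodes. Call these nodes *inside*, and call all others, including those of layer $n$, *outside*.

*The payoffs.* Choose $x_1,x_2$ whose open $\varepsilon$-balls are disjoint and contained in $B$. Set

$$f_0(x)=\tfrac12-\tfrac12\operatorname{dist}(x,B),\qquad b_i(x)=(\varepsilon-\|x-x_i\|)^+,\qquad f_i=f_0+b_i .$$

For $i=1,2$ the function $f_i$ is 1-Lipschitz, and its gap at $x$ is $\min\{\varepsilon,\|x-x_i\|\}+\frac12\operatorname{dist}(x,B)$. Since $\|x-x_i\|\le4\varepsilon+\operatorname{dist}(x,B)$, Assumption 2 holds.

*The rewards.* For $\lambda\in[0,1]$ let $b=(1-\lambda)b_1+\lambda b_2$. At a node $u$ that plays $x$, use the first rule that applies.

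1. If $u$ is outside, draw a Bernoulli reward with mean $f_0(x)$.
2. If at least a quarter of the values in $G$ lead from $u$ to outside nodes, draw the reward uniformly from $G$.
3. If two values $y^-<y^+$ in $G$ lead to the same node, put mass $\frac12$ on each of $y^-$ and $1-y^-$. Then move mass $b(x)/(y^+-y^-)\le1/16$ from $y^-$ to $y^+$.
4. Otherwise give $y\in G$ probability $\frac1{q+1}\big(1+b(x)(y-\frac12)/\varsigma^2\big)$, where $\varsigma^2\ge1/12$ is the variance of the uniform law on $G$.

Rules 3 and 4 give mean $\frac12+b(x)$. Only under rule 4 can the law of the next node depend on $\lambda$. Under that rule the factor in parentheses lies in $[\frac58,\frac{11}8]$. Hence each next node has probability at most $2/q$, and the next node is outside with probability at most $3/8$. Moreover, the $\lambda$-derivative of each probability is at most $10\varepsilon$ times that probability in absolute value.

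Environments 1 and 2 use these rules with $\lambda=0$ and $\lambda=1$, respectively, as long as $t\le n$ and all pulls so far agree with the learner's choices. Afterwards environment $i$ gives Bernoulli rewards with mean $f_i(X_t)$.

*Assumption 1 holds.* In a run on $x$, the conditional mean differs from $f_i(x)$ only under rule 2, and then by at most $\varepsilon$. At such a step $x\in B$, so the rules cease to apply at the next step with probability at least $1/4$. The expected number of these steps is at most 4, and the bias is at most $4\varepsilon\le\tau$.

*The learner barely notices $\lambda$.* Fix $t\le n$, and put $A=\{b_1>0\}$ and $F(\lambda)=\mathbb P_\lambda(X_t\in A)$. Let $u_j$ be the node at time $j$. For $j<t$, define the martingale $V_j=v(u_j)=\mathbb P_\lambda(X_t\in A\mid u_j)$.

For $j<t-1$, let $\mu_j=\mathbb E_\lambda[|V_{j+1}-V_j|\mid u_j]$ if rule 4 applies at $u_j$, and let $\mu_j=0$ otherwise. Differentiate the product of the transition matrices. The derivatives in each row sum to zero, so

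$$|F'(\lambda)|\le10\varepsilon\sum_j\mathbb E_\lambda\mu_j .$$

For $\sigma$ an integer power of two, put $E_j=\{\sigma\le\mu_j<2\sigma\}$ and $N_\sigma=\sum_j\mathbb P_\lambda(E_j)$. Since $V$ takes values in $[0,1]$, orthogonality of its increments gives $\sigma^2N_\sigma\le1$.

On $E_j$, Markov's inequality gives $|V_{j+1}-V_j|<4\sigma$ with conditional probability at least $1/2$. With conditional probability at least $1/8$, this holds and $u_{j+1}$ is inside. Hence at least $q/16$ inside nodes of layer $j+1$ have $v$-values at distance less than $4\sigma$ from $V_j$.

One node is counted in this way for at most 9 values of $\lfloor V_j/\sigma\rfloor$. So Lemma 1 applies with $\sum_jJ_j\le144W/q$. Together with the preceding bound, it gives

$$\sigma N_\sigma\le\min\big\{1/\sigma,\ 62\sqrt{\sigma W/q}\big\}.$$

Sum over $\sigma$, splitting at $(W/q)^{-1/3}$. Both parts are geometric series, so for an absolute constant $C_1$,

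$$|F'(\lambda)|\le20\varepsilon\sum_\sigma\sigma N_\sigma\le C_1\big(nS/q^{D+4}\big)^{1/3}.$$

The cube root parallels the $n^{-1/3}$ threshold of Braverman et al. (2021) for i.i.d. coins. Taking $q=\lceil C_2(nS)^{1/(D+4)}\rceil$ with a large absolute constant $C_2$ gives $|F(1)-F(0)|\le1/2$ for every $t$.

*The regret.* In environment $i$, the conditional mean reward never exceeds $f^*=\frac12+\varepsilon$. It is at most $\frac12$ unless $b_i(X_t)>0$. The two expected regrets at step $t$ therefore add up to at least $\varepsilon(1-F(0)+F(1))\ge\varepsilon/2$. In one of the environments, $\mathbb E\mathcal R_n\ge\varepsilon n/4$. ∎

### 4.4 The Upper Bounds

We use the standard martingale approximation of Gordin (1969).

**Lemma 4.** *Let Assumption 1 hold with $\tau\ge1$. Pull $x$ repeatedly after any history, and let $M_j$ be the sum of the first $j$ rewards of this run minus $jf(x)$. For every bounded stopping time $T$, every $j\ge1$ and every $z>0$,*

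$$|\mathbb EM_T|\le2\tau,\qquad\mathbb E|M_T|\le2\tau+\sqrt{3\tau\,\mathbb ET},\qquad\mathbb P(|M_j|>2\tau+z)\le2e^{-2z^2/(9\tau^2j)} .$$

*Proof.* Count time from the start of the run. Let $e_j(\mathcal H)$ be the expectation in Assumption 1, with $e_0=0$. Put $g_t=N^{-1}\sum_{j<N}e_j(\mathcal H_t)$ and $\zeta_t=Y_t-f(x)$. Then $|g_t|\le\tau$.

We have $e_{j+1}(\mathcal H_{t-1})=\mathbb E[\zeta_t+e_j(\mathcal H_t)\mid\mathcal H_{t-1}]$. So the increments of $M_t+g_t$ have conditional mean at most $\tau/N$ in absolute value. Their conditional range has length at most $3\tau$. Optional stopping and the Azuma–Hoeffding inequality give the first and third claims as $N\to\infty$.

The increment of $M_t^2+2M_tg_t$ is $2M_{t-1}(\zeta_t+g_t-g_{t-1})+\zeta_t^2+2\zeta_tg_t$. Summing up to $T$ and letting $N\to\infty$ gives $\mathbb EM_T^2\le2\tau\mathbb E|M_T|+3\tau\mathbb ET$. This implies the second claim. ∎

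**Lemma 5.** *Let Assumption 1 hold with $\tau\ge1$. Given any past, a trial returns 1 with probability at least $p^*+\beta$ if $f(x)\ge\theta+2\eta$, and at most $p^*-\beta$ if $f(x)\le\theta-2\eta$. Here $\beta=1/\Lambda$ for counting trials and $\beta=\eta/8$ for sampling trials.*

*Proof.* In a sampling trial, the position is independent of the slot's rewards. The sampled $\widetilde Y$ thus has mean within $\eta+\tau/\ell\le3\eta/2$ of $f(x)$, which gives the claim.

In a counting trial, let $T\le\ell$ be the stopping time and let $\Delta=|f(x)-\theta|\ge2\eta$. Write $\pm$ for the sign of $f(x)-\theta$. Then $\Delta T/2\le\pm(Z_T-M_T)\le3\Delta T/2$, so Lemma 4 gives

$$\pm\mathbb EZ_T\ge\tfrac12\Delta\,\mathbb ET-2\tau,\qquad\mathbb E|Z_T|\le2\tau+\sqrt{3\tau\,\mathbb ET}+\tfrac32\Delta\,\mathbb ET. \tag{5}$$

Since $|Z_T|\le\Lambda$, the first inequality gives $\mathbb ET\le2\Lambda/\eta$. The slot therefore ends without an exit with probability at most $1/\Lambda$. It follows that $\mathbb E|Z_T|\ge\Lambda/3=21\tau/\sqrt\eta$.

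If $\Delta\mathbb ET\le10\tau$, the second inequality would give $\mathbb E|Z_T|\le17\tau+\sqrt{15}\,\tau/\sqrt\eta<21\tau/\sqrt\eta$. Hence $\Delta\mathbb ET>10\tau$, and (5) gives $\pm\mathbb EZ_T\ge3$.

Let $I$ be the returned bit. The difference $Z_T-\Lambda(I-p^*)$ has absolute value at most 1 after an exit and at most $\Lambda$ otherwise. Its expectation is thus at most 2 in absolute value, and $\pm\Lambda(\mathbb EI-p^*)\ge1$. ∎

**Proof of Theorem 1(b) and (c).**

*Error of a test.* On independent inputs, two levels of the formula transform the success probability by $\Phi(p)=1-(1-p^2)^2$. This increasing map has fixed points $0,p^*,1$ in $[0,1]$. It satisfies $\Phi'(p^*)>1$, $\Phi(p)\le2p^2$ and $1-\Phi(p)\le4(1-p)^2$. So $h=O(\log(1/\beta)+\log\log(1/\delta))$ iterations take $p^*-\beta$ below $\delta$ and $p^*+\beta$ above $1-\delta$.

The formula is monotone, and Lemma 5 holds conditionally on the past. By coupling with independent bits, a test with $|f(x)-\theta|\ge2\eta$ errs with probability at most $\delta$.

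*Regret.* There are at most $2K/\eta$ tests. Take $\delta=\eta^2/(2K)$, so that none errs with probability at least $1-\eta$. On that event an arm accepted at threshold $\theta$ has $f(x)>\theta-2\eta$. Also $f^*<\theta+3\eta$, because either $\theta=1$ or the best arm was rejected at the previous threshold. If no arm is accepted, then $f^*<2\eta$. In both cases the final arm is $5\eta$-optimal.

The full schedule of tests has length $n_0\le(2K/\eta)4^h\ell=(\tau/\varepsilon)^{O(1)}$. Applying Assumption 1 at time $n_0$ gives $\mathbb E\mathcal R_n\le n_0+\tau+6\eta n$. This is at most $\varepsilon n$ once $n\ge(n_0+\tau)/\eta$.

*Memory.* Evaluate the formula from left to right, skipping subtrees whose values no longer matter, as in work on the coin problem (Brody and Verbin, 2010; Braverman et al., 2021). While a trial is running, every completed left sibling along the path to the root has the neutral value for its parent. Nothing about these siblings needs to be stored.

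When a trial ends, the learner finds the highest vertex on this path whose value is now determined. It then keeps pulling $x$ until the slots of that subtree are over. Given the clock, it needs to store only the depth of this vertex. This takes $O(h)$ waiting states, and $K$ further states record a commitment.

These numbers are added to the number of states of a running trial. In a counting trial, $Z_j+j\theta$ is a multiple of $\eta$ in a known interval of length $\Lambda$, and it is an integer for binary rewards. This requires $O(\Lambda/\eta)$ or $O(\Lambda)$ states, respectively. Since $h=O(\log\Lambda)$, part (b) follows.

A sampling trial needs one running state, from which it selects position $j$ with probability $1/(\ell-j+1)$. Here $h=O(\log(1/\varepsilon))$, which proves the first claim of (c).

*I.i.d. environments.* We fix the coins as in Adleman (1978). Use sampling trials with $\tau=1$ and $\delta=\exp(-C_3/\eta^2)$. Then $h=O(\log(C_3/\eta))$ and $n_0=(C_3/\eta)^{O(1)}$.

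The learner uses only rounded rewards. The $K$-tuples of laws on $\{0,\eta,\dots,1\}$ have a net of size $(n_0/\eta)^{O(K/\eta)}$ with total variation accuracy $\eta/(2n_0)$ for each arm. For large $C_3=C_3(K)$, the probabilities of ending with an arm that is not $5\eta$-optimal sum over the net to at most $\eta/2$. Some value of the coins preserves this bound, and we build it into the maps $\Gamma_t$.

In any i.i.d. environment, the resulting deterministic learner ends with a $7\eta$-optimal arm with probability at least $1-\eta$. Its expected regret is at most $n_0+8\eta n$, which completes the proof. ∎

**Proof of Theorem 2(b) and (c).** Algorithm 2 makes $O(H+1)$ runs, at times fixed in advance. By Lemma 4, outside an event of probability $O(H/n^2)$, each completed comparison run has average reward within $\alpha_h$ of its arm's value. After rounding, each comparison then estimates the difference of the two values to within $4\alpha_h=\rho_h/K_D$.

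On this event we show by induction that $\|z_h-x^*\|\le2^{-h}$. Given this bound, all candidates in phase $h$ are $2^{1-h}$-optimal. The final integer difference in each comparison therefore lies in $[-m_h,m_h]$, and its residue determines it. Some candidate is $\rho_h$-optimal, and each comparison loses at most $\rho_h/K_D$. So $z_{h+1}$ is $2\rho_h$-optimal. Assumption 2 now gives $\|z_{h+1}-x^*\|\le8\rho_h=2^{-h-1}$.

By Assumption 1, each run adds at most $\tau$ to the expected regret beyond the gaps of the arms played. Thus

$$\mathbb E\mathcal R_n=O\Big(\sum_{h<H}N_h2^{-h}+n2^{-H}+H+1\Big)=O(\sqrt{n\log n}).$$

The state consists of $z_h$, the champion's index and the register. These take $O((n/\log n)^{D/2})$, $K_D$ and $O(N_h)=O(n)$ values, respectively. This proves (b).

For (c), replace $\lfloor Y/\alpha_h\rfloor$ by one bit. A randomized learner draws a Bernoulli variable with mean $Y$. In an i.i.d. environment, a deterministic learner uses $\mathbf 1\{Y\ge\theta\}$, with $\theta$ cycling through $\alpha_h,2\alpha_h,\dots,1$ according to the clock.

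In both cases the Azuma–Hoeffding inequality, together with Lemma 4 in the first case, shows that the average bit of a run is within $2\alpha_h$ of the arm's value with probability $1-O(n^{-2})$. We may therefore take $m_h=\lceil N_h(2^{1-h}+4\alpha_h)\rceil=O(\sqrt{n\log n})$. Since $D\ge1$, the number of states is $O(n^{(D+1)/2})$. ∎

## 5 Discussion

We close with the meaning and the limits of these bounds.

**Where the exponents come from.** An environment that can simulate the learner knows when the learner stops counting, and can spend its bias of order $\tau$ at that moment. To detect a gap $\varepsilon$, the learner must count for about $\tau/\varepsilon$ consecutive steps. Over that time the sum can fluctuate by $\tau/\sqrt\varepsilon$. Real rewards must also be kept to precision $\varepsilon$, which gives $\tau\varepsilon^{-3/2}$. Private coins hide both the sampling times and the rounding errors.

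**Waiting does not help.** In the proof of Theorem 1(a), the law of the state at block boundaries is exactly independent of $f$. The same construction therefore shows that a machine of this size cannot tell apart two dependent streams with means $\frac12\pm\varepsilon'$, however many blocks it reads.

**The role of the clock.** The lower bounds also apply to learners that must store the time. The upper bounds use the free clock, and storing it would add up to $\lceil\log_2n\rceil$ bits. As usual in minimax bounds, the hard environments depend on the learner.

**Intermediate horizons.** Theorem 1 is tight for long horizons, and Theorem 2 is tight up to logarithmic factors at the regret rate of HCT. We have not determined the full tradeoff between memory, horizon and regret between these two regimes, or for positive near-optimality dimension.

## References

Adleman, L. (1978). Two theorems on random polynomial time. In *FOCS*.

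Ajtai, M., Braverman, V., Jayram, T. S., Silwal, S., Sun, A., Woodruff, D. P., and Zhou, S. (2022). The white-box adversarial data stream model. In *PODS*.

Anonymous. "God doesn't play dice with the world": Time to move beyond i.i.d. assumption. Extended abstract.

Azar, M. G., Lazaric, A., and Brunskill, E. (2014). Online stochastic optimization under correlated bandit feedback. In *ICML*. arXiv:1402.0562.

Braverman, M., Garg, S., and Zamir, O. (2021). Tight space complexity of the coin problem. In *FOCS*.

Brody, J. and Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. In *FOCS*.

Brukhim, N., Cesa-Bianchi, N., and Ciliberto, C. (2026). Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803.

Cleve, R. and Impagliazzo, R. (1993). Martingales, collective coin flipping and discrete control processes. Manuscript.

Cover, T. M. (1968). A note on the two-armed bandit problem with finite memory. *Information and Control*, 12:371–377.

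Gordin, M. I. (1969). The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188:739–741.

Liau, D., Price, E., Song, Z., and Yang, G. (2018). Stochastic multi-armed bandits in constant space. In *AISTATS*.

Lyu, Z. and Huang, Z. (2026). Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.

Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33:75–87.

Valiant, L. G. (1984). Short monotone formulae for the majority function. *Journal of Algorithms*, 5:363–366.

Wang, Y. (2025). Tight streaming lower bounds for deterministic approximate counting. In *SODA*.

Zhu, X. and Huang, Z. (2025). Lipschitz bandits in optimal space. In *ICLR*.
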